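# CHARACTERIZING PSEUDO-LABEL ALIGNMENT THROUGH A LEAVE-ONE-OUT NORM: MINIMAX RATES FOR EVERY BOUNDED KERNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Self-training under label shift keeps the target samples on which a classifier is confident, and this distorts the class conditional distributions. The ALS method repairs the distortion by kernel mean matching with nonnegative, normalized weights. We determine how accurate this repair can be when the selected samples are i.i.d. For every bounded kernel and every bound on the ROC curve between the true and the selected distribution, we find the minimax maximum mean discrepancy up to universal constants. The kernel enters through one norm, built from leave-one-out interpolation errors and evaluated at the increments of the ROC curve. The lower bound allows signed weights and the upper bound uses nonnegative ones. Hence, for each kernel, nonnegativity costs only a constant factor in the worst case over distributions. No bounded density ratio or spectral decay is assumed. We evaluate the norm for Gaussian, Laplace and linear kernels.

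## 1 INTRODUCTION

Under label shift, the source and target domains share their class conditional distributions and differ in their class proportions. BBSE (Lipton et al., 2018) and RLLS (Azizzadenesheli et al., 2019) correct the difference with importance weights, whose variance grows with the shift. The paper *Alleviating Label Shift through Self-trained Intermediate Distribution: Theory and Algorithms*, which we call ALS, therefore adds confidently pseudo-labeled target samples to the source set. These samples are not representative of their class, so ALS reweights them within each class by kernel mean matching (KMM).

For a class with $m$ selected samples and $n$ source samples, Proposition 6 of ALS states a bound of order $(1/m+1/n)^{1/4}$ on the excess squared discrepancy. The bound does not involve the selection rule or the smoothness of the kernel. Classical KMM theory gives squared discrepancy $O(B^2/m+1/n)$ when the density ratio is at most $B$ (Huang et al., 2006). Without selection bias, Hayakawa (2026) shows that nonnegative weights approximate a known mean with error $O(d/m)$ in dimension $d$, and with error $\mathrm{polylog}(m)/m$ under exponential spectral decay. These upper bounds do not identify the best accuracy for a given kernel. They also do not describe the effect of the unbounded density ratios that confident selection produces.

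In this paper, we settle both questions in the minimax sense. Let $L(s)$ bound the true mass of any region that receives a fraction $s$ of the selected samples, and let $a$ be the vector of increments of $L$ on the grid of step $1/m$. For $1\le t\le m$, at failure probability of order $e^{-t}$, the minimax discrepancy is within universal constants of

$$
\|a\|_\varphi+\Delta L(t/m)+\Delta\min\Big\{\sqrt{t/n},\; L(\tfrac12)-\tfrac12+\sqrt{t/m}\Big\}. \tag{1}
$$

Here $\Delta$ is the diameter of the feature set and $\|\cdot\|_\varphi$ is the leave-one-out norm of Definition 2. The first two terms remain even if the class conditional distribution is known exactly.

**Contribution.** (1) A lower bound for each bounded kernel and each $L$, valid for all real normalized weights. (2) A matching upper bound for nonnegative weights, with no logarithmic loss. It rests on a new inequality for cancelling a Gaussian sum of vectors with bounded coefficients. (3) A proof that the ALS program with a small ridge parameter attains (1) whenever the minimum in (1) equals $\sqrt{t/n}$, and that uniform weights attain it otherwise. (4) Explicit rates for standard kernels, including a phase transition in the strength of selection.

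## 2 PROBLEM SETTING

**Alignment Framework.** The ALS program separates over classes, so we fix one class. Let $P$ be its conditional distribution on $\mathcal X$, and let $\hat Q$ be the distribution of the target samples selected for it, including wrongly labeled ones. We treat the selection rule as fixed. We observe independent samples $X_1,\dots,X_m\sim\hat Q$ and $X_1',\dots,X_n'\sim P$, where $m\ge2$ and $n\ge1$.

Let $\varphi$ be a measurable feature map into a separable Hilbert space, with
$$\Delta:=\sup_{x,x'}\|\varphi(x)-\varphi(x')\|\in(0,\infty).$$
Put $\mu=\mathbb E_P\varphi(X)$ and $\hat\mu=\frac1n\sum_j\varphi(X'_j)$. Weights $\pi\in\mathbb R^m$ are *normalized* if $\sum_i\pi_i=m$. Their error is the maximum mean discrepancy

$$
e(\pi)=\Big\|\frac1m\sum_{i=1}^m\pi_i\varphi(X_i)-\mu\Big\| .
$$

Let $e_\pm$ be its minimum over normalized weights, and $e_+$ its minimum over nonnegative normalized weights. ALS computes

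$$
\hat\pi\in\arg\min_{\pi\ge0,\ \sum_i\pi_i=m}\ \Big\|\frac1m\sum_i\pi_i\varphi(X_i)-\hat\mu\Big\|^2+\beta\|\pi\|_2^2 . \tag{2}
$$

ALS writes its discrepancy with an expectation over $\hat Q$, although $\hat\pi$ is defined only at the sample points. We use $e(\hat\pi)^2$, since the weighted sample is what enters the retraining loss. The benchmark is the population discrepancy of the true density ratio, which is zero.

**Selection Profile.** We measure selection bias by the Neyman–Pearson (ROC) curve.

**Definition 1** *The profile of $(P,\hat Q)$ is*
$$L_{P,\hat Q}(s)=\sup\Big\{\int f\,dP:\ 0\le f\le1,\ \int f\,d\hat Q\le s\Big\}.$$
*For a concave nondecreasing $L:[0,1]\to[0,1]$ with $L(1)=1$, let $\mathcal P(L)$ be the set of pairs with $L_{P,\hat Q}\le L$. Its increments are $a_1=L(1/m)$ and $a_j=L(j/m)-L((j-1)/m)$ for $2\le j\le m$.*

The increments are nonincreasing and sum to one. Unbiased selection has $L(s)=s$, and a density ratio at most $B$ corresponds to $L(s)=\min\{Bs,1\}$.

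For an example with confident selection, suppose that the target posterior $\eta(X)$ of the class is uniform on $[0,1]$. Keep each target sample with probability $\eta(X)^\alpha$, where $\alpha\ge1$. Then $P(\eta\le v)=v^2$ and $\hat Q(\eta\le v)=v^{\alpha+1}$. The fraction of wrong pseudo labels falls to $1/(\alpha+2)$, while the profile rises to $s^{2/(\alpha+1)}$. A hard threshold $\eta>\lambda$ gives $L_{P,\hat Q}(0)=\lambda^2$.

**Leave-One-Out Norm.** The kernel enters through the error of interpolating each point of a design from the other points.

**Definition 2** *For $S\subseteq[m]$ and points $(x_j)_{j\in S\cup\{0\}}$ of $\mathcal X$, let*
$$D_i=\operatorname{dist}^2\big(\varphi(x_i),\ \operatorname{aff}\{\varphi(x_j):j\in S\cup\{0\},\ j\ne i\}\big),\qquad i\in S,$$
*where $\operatorname{aff}$ is the affine hull. For $b\in\mathbb R^m$, define*
$$\|b\|_\varphi=\sup_{S,\,(x_j)}\Big(\sum_{i\in S}b_i^2D_i\Big)^{1/2}.$$

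**Proposition 1** *The map $\|\cdot\|_\varphi$ is a norm, and $\Delta\|b\|_\infty\le\|b\|_\varphi\le\Delta\|b\|_2$. If $b,b'\ge0$ and, for every $k$, the sum of the $k$ largest entries of $b$ is at most that of $b'$, then $\|b\|_\varphi\le\|b'\|_\varphi$.*

All proofs are in the appendix.

## 3 PROPOSED ANALYSIS

The analysis has three parts. (1) We bound from below the error of all normalized weights. (2) We show that nonnegative weights attain this bound. (3) We account for the estimation of $\mu$. Throughout, $\varphi$ and $L$ are arbitrary, $t\in\{1,\dots,m\}$, and $C,C'$ are universal constants. We write $\tau=L(\frac12)-\frac12$ and

$$
\varepsilon_{\rm sel}=\|a\|_\varphi+\Delta L(t/m),\qquad
\varepsilon_{\rm est}=\Delta\min\big\{\sqrt{t/n},\ \tau+\sqrt{t/m}\big\}.
$$

### 3.1 THE LIMIT IMPOSED BY SELECTION

**Proposition 2** *There is a finitely supported pair $(P,\hat Q)\in\mathcal P(L)$ with $P\ll\hat Q$ for which $e_\pm\ge\varepsilon_{\rm sel}/24$ with probability at least $e^{-t}/100$.*

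Taking $L\equiv1$ and $t=1$ shows that the existence of a true density ratio does not by itself give a vanishing uniform bound. With our reading of the discrepancy, a guarantee like Proposition 6 of ALS must therefore depend on the selection.

### 3.2 ALIGNMENT WITH NONNEGATIVE WEIGHTS

Signed weights can cancel sampling noise by linear regression. To keep the weights nonnegative, we need corrections that are bounded in every coordinate. For vectors $z_1,\dots,z_m$ in a Hilbert space, write $Zv=\sum_iv_iz_i$ and

$$
\Lambda(Z)=\max_{S\subseteq[m]}\sum_{i\in S}\operatorname{dist}^2\big(z_i,\operatorname{span}\{z_j:j\in S\setminus\{i\}\}\big).
$$

We first find linear corrections with small variance.

**Proposition 3** *For every $\kappa>0$ there is a matrix $H\in\mathbb R^{m\times m}$ whose rows have squared norm at most $\kappa$ and which satisfies $\|Z(I-H)\|_F^2\le\Lambda(Z)/(4\kappa)$.*

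For a standard Gaussian vector $g$, controlling all coordinates of $Hg$ by a union bound would lose a factor $\log m$. The next result removes this loss.

**Proposition 4** *For $g\sim N(0,I_m)$ and every $c>0$,*
$$\mathbb E\min_{\|w\|_\infty\le c}\|Z(g-w)\|^2\le\frac{16\,\Lambda(Z)}{c^2}.$$

The proof runs infinitely many independent Brownian walks in boxes of geometrically decreasing size. The noise in each coordinate is assigned to the first walk in which that coordinate has not reached the boundary. Independence makes the cost of the later walks summable. Combined with localization, this gives our main upper bound.

**Proposition 5** *For every $(P,\hat Q)\in\mathcal P(L)$, we have $e_+\le C\varepsilon_{\rm sel}$ with probability at least $1-e^{-t}$.*

Propositions 2 and 5 concern the same kernel. Thus the worst-case values of $e_+$ and $e_\pm$ over $\mathcal P(L)$ have the same order for every kernel and every profile.

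### 3.3 THE MINIMAX RATE OF THE ALIGNMENT STEP

An alignment rule maps the two samples to normalized real weights. It may depend on $\varphi$, $L$ and $t$.

**Proposition 6** *(i) For every pair in $\mathcal P(L)$, with probability at least $1-2e^{-t}$, the solution of (2) satisfies*
$$e(\hat\pi)\le C\varepsilon_{\rm sel}+4\Delta\sqrt{t/n}+m\sqrt\beta .$$
*(ii) Use (2) with $0\le\beta\le\Delta^2/(nm^2)$ if $\sqrt{t/n}\le\tau+\sqrt{t/m}$, and use uniform weights otherwise. On every pair in $\mathcal P(L)$, this rule has error at most $C'(\varepsilon_{\rm sel}+\varepsilon_{\rm est})$ with probability at least $1-2e^{-t}$.*

*(iii) Every alignment rule has, on some pair in $\mathcal P(L)$, error at least $(\varepsilon_{\rm sel}+\varepsilon_{\rm est})/48$ with probability at least $e^{-t}/100$.*

Some restriction on $\beta$ is necessary. Comparing $\hat\pi$ with $\mathbf 1$ in (2) gives $\beta\|\hat\pi-\mathbf 1\|_2^2\le\Delta^2$, and hence $|e(\hat\pi)-e(\mathbf 1)|\le\Delta^2/\sqrt{\beta m}$. A fixed $\beta>0$ therefore removes none of the selection bias as $m\to\infty$.

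## 4 EXAMPLES

**Proposition 7** *Let $a_1\ge\dots\ge a_m\ge0$. The following equivalences hold. The constants are universal in the first two rows and depend only on $d$ and the bandwidth $\sigma$ in the last two.*

| Kernel | Domain | Order of $\lVert a\rVert_\varphi$ |
|---|---|---|
| Linear | unit ball of $\mathbb R^d$ | $(\sum_{j\le\min(d,m)}a_j^2)^{1/2}$ |
| Gaussian, $e^{-\lVert x-x'\rVert^2/(2\sigma^2)}$ | $\mathbb R^d$ | $\lVert a\rVert_2$ |
| Gaussian | $[0,1]^d$ | $\lVert a\rVert_\infty$ |
| Laplace, $e^{-\lVert x-x'\rVert}$ | $[0,1]^d$, $d\ge2$ | $\lVert a\rVert_{2d/(d-1)}$ |

**Bounded selection bias.** Take the Gaussian kernel of ALS on a fixed cube, a density ratio at most $B$, and $\beta$ as in Proposition 6(ii). Then
$$e(\hat\pi)^2\lesssim_{d,\sigma}(Bt/m)^2+t/n .$$
The exponent of $m$ is $2$, compared with $1/4$ in ALS and $1$ in classical KMM theory. By Proposition 2 it cannot be increased. At fixed confidence and for large $n$, order $B\sqrt n$ selected samples are necessary and sufficient in the worst case to reach error of order $n^{-1/2}$.

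**Confident selection.** For $L(s)=s^\gamma$ with fixed $0<\gamma\le1$, we have $a_j\asymp m^{-\gamma}j^{\gamma-1}$. At fixed $t$, the Gaussian kernel on a cube gives $\varepsilon_{\rm sel}\asymp m^{-\gamma}$. The Laplace kernel has a transition at $\gamma_0=(d+1)/(2d)$:

$$
\varepsilon_{\rm sel}\asymp
\begin{cases}
m^{-\gamma_0},&\gamma>\gamma_0,\\
m^{-\gamma_0}(\log m)^{(d-1)/(2d)},&\gamma=\gamma_0,\\
m^{-\gamma},&\gamma<\gamma_0.
\end{cases}
$$

For the profiles of the example in Section 2, sharpening the selection leaves this worst-case rate unchanged exactly when $\alpha<(3d-1)/(d+1)$.

## 5 RELATED WORK

**Kernel mean matching** is due to Huang et al. (2006), and was analyzed further by Cortes et al. (2008) and Yu & Szepesvári (2012) under bounded density ratios. ALS applies it to samples chosen by class-wise confidence thresholds, following Zou et al. (2018). The $n^{-1/2}$ limit for estimating a mean embedding is known (Tolstikhin et al., 2017), and our treatment of $\varepsilon_{\rm est}$ uses standard arguments. The new part of (1) is $\varepsilon_{\rm sel}$.

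**Kernel quadrature** on random nodes is studied with signed weights by Bach (2017) and Chatalic et al. (2023), and with nonnegative weights by Liu & Lee (2017) and Hayakawa et al. (2022). The closest work is Hayakawa (2026), which treats $\hat Q=P$. In that case our results replace its $O(d/m)$ by the sharp order $\sqrt d/m$ for $d\le m$, and remove its logarithms for the Gaussian kernel on a cube. The triangle inequality in Proposition 6(i) also appears there. Neumayer et al. (2026) obtain positive rules on random nodes with error $(m/\log m)^{-s/d}$ in Sobolev spaces. Spectral bounds of these kinds depend on the distribution and can be smaller than ours for a favorable $P$. To our knowledge, a worst-case characterization valid for each kernel is new even without selection bias.

**Proof techniques.** Proposition 3 uses the standard link between ridge leverage scores and determinantal point processes (see Kulesza & Taskar, 2012). A walk that freezes coordinates at the boundary and re-solves a convex program on the others is the method of Bansal (2010); see also Lovett & Meka (2012). Our addition is to splice independent walks into one Brownian motion. Proposition 5 uses localization as in Bartlett et al. (2005), and compares a random vector with its quantiles in the manner of Montgomery-Smith (2002).

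## 6 CONCLUSIONS

We have determined the minimax accuracy of the alignment step of ALS, for i.i.d. selected samples, every bounded kernel and every selection profile. The result controls the weighted average of every loss that has bounded norm in the kernel's function space. It does not give a lower bound on the classification error of the retrained model, and our constants are not optimized. A characterization for each individual pair $(P,\hat Q)$ remains open.

## REFERENCES

- ALS. Alleviating label shift through self-trained intermediate distribution: Theory and algorithms. Manuscript.
- Azizzadenesheli, Liu, Yang, Anandkumar. Regularized learning for domain adaptation under label shifts. ICLR, 2019.
- Bach. On the equivalence between kernel quadrature rules and random feature expansions. JMLR, 2017.
- Bansal. Constructive algorithms for discrepancy minimization. FOCS, 2010.
- Bartlett, Bousquet, Mendelson. Local Rademacher complexities. Ann. Statist., 2005.
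- Bhatia. *Matrix Analysis*. Springer, 1997.
- Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math., 2002.
- Chatalic, Schreuder, De Vito, Rosasco. Efficient numerical integration in reproducing kernel Hilbert spaces via leverage scores sampling. arXiv:2311.13548, 2023.
- Cortes, Mohri, Riley, Rostamizadeh. Sample selection bias correction theory. ALT, 2008.
- Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705, 2026.
- Hayakawa, Oberhauser, Lyons. Positively weighted kernel quadrature via subsampling. NeurIPS, 2022.
- Huang, Smola, Gretton, Borgwardt, Schölkopf. Correcting sample selection bias by unlabeled data. NeurIPS, 2006.
- Kulesza, Taskar. Determinantal point processes for machine learning. Found. Trends Mach. Learn., 2012.
- Ledoux, Talagrand. *Probability in Banach Spaces*. Springer, 1991.
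- Lipton, Wang, Smola. Detecting and correcting for label shift with black box predictors. ICML, 2018.
- Liu, Lee. Black-box importance sampling. AISTATS, 2017.
- Lovett, Meka. Constructive discrepancy minimization by walking on the edges. FOCS, 2012.
- Montgomery-Smith. Rearrangement invariant norms of symmetric sequence norms of independent sequences of random variables. Israel J. Math., 2002.
- Neumayer, Schäfer, Ullrich. Random nodes with positive weights: Richter-Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.
- Tolstikhin, Sriperumbudur, Muandet. Minimax estimation of kernel mean embeddings. JMLR, 2017.
- Wendland. *Scattered Data Approximation*. Cambridge, 2004.
- Yu, Szepesvári. Analysis of kernel mean matching under covariate shift. ICML, 2012.
- Zou, Yu, Kumar, Wang. Unsupervised domain adaptation for semantic segmentation via class-balanced self-training. ECCV, 2018.

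# A APPENDIX

## A.1 PROOFS OF THE PROPOSITIONS

### A.1.1 PROOF OF PROPOSITION 1

**Proof:** The map is a supremum of seminorms, and it is invariant under permutations and sign changes. Singletons $S$ give the lower bound, and $D_i\le\|\varphi(x_i)-\varphi(x_0)\|^2\le\Delta^2$ gives the upper bound. The last assertion holds for every norm with these invariances, by Ky Fan's dominance principle (Bhatia, 1997, Chapter IV). ∎

### A.1.2 PROOF OF PROPOSITION 2

**Proof:** We construct one pair for each term of $\varepsilon_{\rm sel}$.

[1] Choose $S$ and $(x_j)$ with $W_0:=\sum_{j\in S}a_j^2D_j\ge\frac12\|a\|_\varphi^2$. Consider $m$ cells, where cell $j$ has true mass $a_j$ and selected mass $1/m$. The profile of this pair is the linear interpolation of $(0,0)$ and the points $(j/m,L(j/m))$, $j\ge1$. It is at most $L$ by concavity.

For $\xi\in\{0,1\}^S$, send cell $j$ to $x_j$ if $j\in S$ and $\xi_j=1$, and to $x_0$ otherwise. Mapping both distributions by the same function cannot increase the profile. The image pair therefore lies in $\mathcal P(L)$, and it has $P\ll\hat Q$.

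Draw $\xi$ uniformly, and generate the selected sample by drawing $m$ cells independently of $\xi$. Let $M\subseteq S$ be the set of cells of $S$ that are never drawn. Put $\psi_j=\varphi(x_j)-\varphi(x_0)$, and let $\Pi$ project onto the orthogonal complement of $\operatorname{span}\{\psi_j:j\in S\setminus M\}$. For normalized $\pi$, the map $\Pi$ annihilates $\frac1m\sum_i\pi_i\varphi(X_i)-\varphi(x_0)$. Hence

$$
e_\pm\ge\Big\|\sum_{j\in M}\xi_jy_j\Big\|,\qquad\text{where } y_j=a_j\Pi\psi_j\ \text{ and }\ \|y_j\|^2\ge a_j^2D_j .
$$

Condition on $M$, and put $v=\sum_{j\in M}\|y_j\|^2$ and $R=\sum_{j\in M}(2\xi_j-1)y_j$. Then $\mathbb E\|R\|^2=v$ and $\mathbb E\|R\|^4\le3v^2$. By the Paley–Zygmund inequality, $\|R\|^2\ge v/2$ with probability at least $1/12$. Now $R$ is the difference of the identically distributed vectors $\sum\xi_jy_j$ and $\sum(1-\xi_j)y_j$. Thus $e_\pm^2\ge v/8$ with conditional probability at least $1/24$.

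The variable $\sum_{j\in M}a_j^2D_j$ lies in $[0,W_0]$ and has mean $(1-1/m)^mW_0\ge W_0/4$. It is therefore at least $W_0/8$ with probability at least $1/7$. Altogether, $e_\pm^2\ge W_0/64$, and so $e_\pm\ge\|a\|_\varphi/12$, with probability at least $1/168$. The same holds for some fixed $\xi$.

[2] Choose $x_0,x_1$ with $\|\varphi(x_1)-\varphi(x_0)\|\ge\Delta/2$, and put $s=t/(2m)\le1/2$. Let $\hat Q(x_1)=s$ and $P(x_1)=L(s)$, with the remaining mass at $x_0$. By concavity this pair lies in $\mathcal P(L)$. The point $x_1$ is never drawn with probability $(1-s)^m\ge e^{-t}$. On that event $e_\pm\ge\Delta L(s)/2\ge\Delta L(t/m)/4$.

Use the pair corresponding to the larger term of $\varepsilon_{\rm sel}$. Since $1/168\ge e^{-t}/100$, the result follows. ∎

### A.1.3 PROOF OF PROPOSITION 3

**Proof:** Minimizing $\|Z(I-H)\|_F^2$ under the row constraints is a convex program with a compact feasible set, and $H=0$ is strictly feasible. By strong duality its value is

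$$
\sup_{\lambda>0}\ \min_H\Big\{\|Z(I-H)\|_F^2+\sum_i\lambda_i\big(\|H_{i\cdot}\|^2-\kappa\big)\Big\}.
$$

Strictly positive multipliers suffice, because adding $\epsilon$ to all of them lowers the inner minimum by at most $m\kappa\epsilon$.

Let $G=Z^*Z$ and $\Gamma=\operatorname{diag}(\lambda)$. The inner minimizer is $(G+\Gamma)^{-1}G$, with diagonal entries $h_i=1-\lambda_i[(G+\Gamma)^{-1}]_{ii}$. The inner minimum equals

$$
\operatorname{tr}\big[\Gamma(G+\Gamma)^{-1}G\big]-\kappa\sum_i\lambda_i=\sum_i\lambda_i(h_i-\kappa)\le\frac1{4\kappa}\sum_i\lambda_ih_i^2 .
$$

It remains to show that $\sum_i\lambda_ih_i^2\le\Lambda(Z)$. The expansion
$$\det(G+\Gamma)=\sum_{S\subseteq[m]}\det(G_S)\prod_{j\notin S}\lambda_j$$
has nonnegative terms. Draw $S$ with probability proportional to its term. Differentiating the logarithm in $\lambda_i$ gives $\mathbb P(i\in S)=h_i$.

Let $d_i$ be the squared distance from $z_i$ to $\operatorname{span}\{z_j:j\in S\setminus\{i\}\}$. Since $\det G_{S\cup\{i\}}=d_i\det G_{S\setminus\{i\}}$, we have
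$$\theta_i:=\mathbb P\big(i\in S\mid S\setminus\{i\}\big)=\frac{d_i}{d_i+\lambda_i}.$$
Jensen's inequality and $\lambda_i\theta_i\le d_i$ give
$$\lambda_ih_i^2\le\mathbb E[\lambda_i\theta_i^2]\le\mathbb E[\theta_id_i]=\mathbb E[\mathbf 1_{\{i\in S\}}d_i].$$
The sum of the right side over $i$ is at most $\Lambda(Z)$. ∎

### A.1.4 PROOF OF PROPOSITION 4

**Proof:** Write $\Lambda=\Lambda(Z)$. For integers $p\ge1$, put $c_p=c2^{-p}$ and $\kappa_p=c_p^2/8$. For $R\subseteq[m]$, let $J_R$ be the coordinate projection. Apply Proposition 3 to $(z_i)_{i\in R}$ with parameter $\kappa_p$, and extend the resulting matrix by zeros to an $m\times m$ matrix $H_R^p$. Passing to a subfamily cannot increase $\Lambda$, so

$$
Y_R^p:=Z(J_R-H_R^p)\quad\text{satisfies}\quad\|Y_R^p\|_F^2\le2\cdot4^p\Lambda/c^2. \tag{3}
$$

[1] *Independent walks.* Let $B^1,B^2,\dots$ be independent standard Brownian motions in $\mathbb R^m$ on $[0,1]$. Define

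$$
w_0^p=0,\qquad dw_s^p=H^p_{R_s^p}\,dB_s^p,\qquad R_s^p=\{i:|w_{s,i}^p|<c_p\}.
$$

A coordinate that reaches $\pm c_p$ has a zero row from then on and stays fixed. The process is therefore constructed piecewise, between at most $m$ hitting times. It is a function of $B^p$ alone, and $\|w_s^p\|_\infty\le c_p$. Itô's isometry gives $\mathbb E(w_{s,i}^p)^2\le\kappa_p$, so

$$
\mathbb P(i\notin R_s^p)\le1/8. \tag{4}
$$

[2] *Splicing.* Let $A_s^p=R_s^p\setminus\bigcup_{q<p}R_s^q$. By (4) and independence, for each $s$ the sets $A_s^p$ almost surely partition $[m]$. Thus
$$W_s=\sum_{p\ge1}\int_0^sJ_{A^p}\,dB^p$$
converges in $L^2$ to a continuous martingale with covariation $sI$. By Lévy's characterization, $W$ is a standard Brownian motion. We may take $g=W_1$.

Let $\mathcal W=\sigma(W_s:s\le1)$. For every bounded progressively measurable matrix process $F$,

$$
\mathbb E\Big[\int_0^1F\,(I-J_{A^p})\,dB^p\ \Big|\ \mathcal W\Big]=0. \tag{5}
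$$

Indeed, this integral has mean zero, and its covariation with $W$ vanishes because $(I-J_{A^p})J_{A^p}=0$. It is therefore orthogonal to the constants and to all square-integrable stochastic integrals against $W$. By Itô's representation theorem, these span $L^2(\mathcal W)$.

[3] *Averaging.* Define $w=\sum_p\mathbb E[w_1^p\mid\mathcal W]$. Then $\|w\|_\infty\le\sum_pc_p=c$. Since $A^p\subseteq R^p$, applying (5) with $F=J_{R^p}$ gives
$$g=\sum_p\mathbb E\Big[\int_0^1J_{R^p}\,dB^p\ \Big|\ \mathcal W\Big].$$
Subtract $w$, apply $Z$, and use (5) with $F=Y^p_{R^p}$. We obtain

$$
Z(g-w)=\sum_p\mathbb E\Big[\int_0^1Y^p_{R^p}\,dB^p\ \Big|\ \mathcal W\Big]
=\mathbb E\Big[\sum_p\int_0^1Y^p_{R^p}J_{A^p}\,dB^p\ \Big|\ \mathcal W\Big].
$$

Let $\mathbf e_i$ be the $i$-th coordinate vector. Jensen's inequality and Itô's isometry give

$$
\mathbb E\|Z(g-w)\|^2\le\sum_p\int_0^1\sum_i\mathbb E\Big[\mathbf 1\{i\notin R_s^q\text{ for all }q<p\}\,\big\|Y^p_{R_s^p}\mathbf e_i\big\|^2\Big]ds .
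$$

The indicator depends only on $B^1,\dots,B^{p-1}$ and has mean at most $8^{1-p}$. The other factor depends only on $B^p$. By (3), the right side is at most
$$\sum_{p\ge1}8^{1-p}\cdot2\cdot4^p\,\Lambda/c^2=16\Lambda/c^2 .$$
This estimate also justifies the convergence of the series above. ∎

### A.1.5 PROOF OF PROPOSITION 5

We use two standard facts. Let $z,z_1,\dots,z_m$ be bounded i.i.d. vectors, let $U$ be a bounded set, and let $g$ be an independent standard Gaussian vector. For every $1$-Lipschitz $\chi$ with $\chi(0)=0$, symmetrization, contraction and Gaussian comparison (Ledoux & Talagrand, 1991) give

$$
\mathbb E\sup_{u\in U}\sum_i\big(\chi(\langle u,z_i\rangle)-\mathbb E\chi(\langle u,z\rangle)\big)\le3\,\mathbb E\sup_{u\in U}\sum_ig_i\langle u,z_i\rangle. \tag{6}
$$

Next, let $V=\sup_f\sum_if(z_i)$ over a countable class of centered functions with $|f|\le b$ and $m\operatorname{Var}f(z)\le v$. By Bousquet (2002), with probability at least $1-e^{-t}$,

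$$
V\le\mathbb EV+\sqrt{2t(v+2b\,\mathbb EV)}+bt/3. \tag{7}
$$

Separability lets us take all suprema below over countable sets.

**Proof:** Rescale so that $\Delta=1$. By Proposition 1 we may assume $L=L_{P,\hat Q}$. Write $dP=\rho\,d\hat Q+dP^\perp$, with $P^\perp$ singular to $\hat Q$. Let $\rho^*$ be the nonincreasing rearrangement of $\rho$ under $\hat Q$. The Neyman–Pearson lemma gives
$$L(s)=P^\perp(\mathcal X)+\int_0^s\rho^*.$$
In particular, $\rho^*(s)\le ma_j$ whenever $s>j/m$.

[1] *Truncation.* Define

$$
\omega(x)=\min\{\rho(x)/m,\ a_t\},\qquad z(x)=\omega(x)\,\big(1,\varphi(x)-\mu\big),\qquad\zeta=m\,\mathbb E_{\hat Q}z .
$$

Write $\omega_i=\omega(X_i)$ and $z_i=z(X_i)$. Note that $\|z\|\le\sqrt2\,\omega$. The measure $P-m\omega\hat Q$ is nonnegative and has mass at most $L(t/m)$. Since $\int(1,\varphi-\mu)\,dP=(1,0)$,

$$
\|\zeta-(1,0)\|\le\sqrt2\,L(t/m). \tag{8}
$$

[2] *We show that $\mathbb E\sqrt{\Lambda(Z)}\le10\|a\|_\varphi$.* Let $\boldsymbol\omega=(\omega_i)_{i\le m}$. Fix a set $S$ in the definition of $\Lambda(Z)$, discard the indices with $\omega_i=0$, and choose a remaining index $i_0$, if there is one. Its term is at most $2\omega_{i_0}^2\le2\|\boldsymbol\omega\|_\varphi^2$. The term of any other $i$ is at most
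$$\omega_i^2\operatorname{dist}^2\big(\varphi(X_i),\operatorname{aff}\{\varphi(X_j):j\in S\setminus\{i\}\}\big).$$
Taking $x_0=X_{i_0}$ in Definition 2 shows that these terms sum to at most $\|\boldsymbol\omega\|_\varphi^2$. Hence $\Lambda(Z)\le3\|\boldsymbol\omega\|_\varphi^2$.

In distribution, $\omega_i=\min\{\rho^*(s_i)/m,a_t\}$ for independent uniform variables $s_i\in[0,1]$. Put $a_0=a_1$. If $s_i\in((j-1)/m,j/m]$, then $\omega_i\le a_{j-1}$. Let
$$N_j=\#\{i:s_i\le j/m\},\qquad T=\max_{1\le j\le m}N_j/j\ge1 .$$
The sequence $N_j/j$ is a martingale as $j$ decreases, so Doob's inequality gives $\mathbb ET^2\le4\mathbb EN_1^2\le8$. By summation by parts, the $k$ largest $\omega_i$ sum to at most

$$
ka_k+\sum_{j\le k}(N_j-N_{j-1})(a_{j-1}-a_k)\le ka_k+T\sum_{j\le k}(a_{j-1}-a_k)\le2T\sum_{j\le k}a_j .
$$

Proposition 1 gives $\|\boldsymbol\omega\|_\varphi\le2T\|a\|_\varphi$. The claim follows because $2\sqrt{24}<10$.

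[3] *Localization.* Set

$$
r=2\cdot10^5\|a\|_\varphi+71L(t/m),\qquad U=\{u:\|u\|\le1,\ m\,\mathbb E|\langle u,z\rangle|\le2r\},
$$

and let $\mathcal G=\mathbb E\sup_{u\in U}\langle u,Zg\rangle<\infty$. If $\|u\|\le1$ and $\|w\|_\infty\le c$, then
$$\langle u,Zg\rangle\le\|Z(g-w)\|+c\sum_i|\langle u,z_i\rangle| .$$
Apply Proposition 4 conditionally on $Z$ with $c=1/100$, and apply (6) with $\chi=|\cdot|$. Together with [2], this yields
$$\mathcal G\le4000\|a\|_\varphi+(2r+3\mathcal G)/100 .$$
Therefore $3\mathcal G\le12400\|a\|_\varphi+r/16\le r/8$.

Now let
$$V=\sup_{u\in U}\sum_i\big(\mathbb E\langle u,z\rangle_+-\langle u,z_i\rangle_+\big).$$
By (6), $\mathbb EV\le r/8$. In (7) we may take $b=\sqrt2\,a_t$ and $v=2br$. Since $ta_t\le L(t/m)$, we have $bt\le r/50$. Thus, with probability at least $1-e^{-t}$,
$$V\le r/8+3r/10+r/150<r/2 .$$

[4] *The weights.* On this event, $\zeta$ is within distance $r$ of the compact convex set $\{Zy:y\in[0,2]^m\}$. Otherwise, separation gives a unit vector $u$ with
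$$\langle u,\zeta\rangle-2\sum_i\langle u,z_i\rangle_+>r .$$
Put $M=m\,\mathbb E\langle u,z\rangle_+$, so that $M\ge\langle u,\zeta\rangle>r$. Then $m\,\mathbb E|\langle u,z\rangle|=2M-\langle u,\zeta\rangle\le2M$ and $\sum_i\langle u,z_i\rangle_+<M/2$. Hence $ru/M\in U$, and this vector gives $V>r/2$, a contradiction.

By (8), some $y\ge0$ satisfies $\|Zy-(1,0)\|\le\epsilon$, where $\epsilon=r+\sqrt2L(t/m)$. If $\epsilon\le1/2$, then $\sum_jy_j\omega_j\ge1/2$, and the weights $\pi_i=my_i\omega_i/\sum_jy_j\omega_j$ satisfy $e(\pi)\le2\epsilon$. If $\epsilon>1/2$, then $e(\mathbf 1)\le1<2\epsilon$. ∎

### A.1.6 PROOF OF PROPOSITION 6

**Proof:** (i) We have $\mathbb E\|\hat\mu-\mu\|\le\Delta/\sqrt n$. McDiarmid's inequality then gives $\|\hat\mu-\mu\|\le2\Delta\sqrt{t/n}$ with probability at least $1-e^{-t}$. In (2), compare $\hat\pi$ with the weights attaining $e_+$, whose Euclidean norm is at most $m$. The triangle inequality gives
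$$e(\hat\pi)\le e_++2\|\hat\mu-\mu\|+m\sqrt\beta ,$$
and Proposition 5 completes the bound.

(ii) The first case follows from (i). For the second, the function $L(s)-s$ is concave and nonnegative, so
$$d_{TV}(P,\hat Q)\le\sup_s\,(L(s)-s)\le2\tau .$$
Applying the same concentration bound to the selected sample gives $e(\mathbf 1)\le2\Delta(\tau+\sqrt{t/m})$ with probability at least $1-e^{-t}$.

(iii) If $\varepsilon_{\rm sel}\ge\varepsilon_{\rm est}$, use Proposition 2. Otherwise choose $x_0,x_1$ with $\|\varphi(x_1)-\varphi(x_0)\|\ge\Delta/2$. For $0\le\delta\le1/4$, let $P_\pm$ put mass $\frac12\pm\delta$ at $x_1$ and the rest at $x_0$. Their embeddings are at least $\delta\Delta$ apart, and $\mathrm{KL}(P_+\|P_-)\le16\delta^2$. We use one of two choices:

- $\delta=\delta_1:=\frac14\min\{\tau,\sqrt{t/n}\}$, with $\hat Q$ uniform on the two points;
- $\delta=\delta_2:=\frac14\sqrt{t/(n+m)}$, with $\hat Q=P_\pm$.

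By concavity, all these pairs lie in $\mathcal P(L)$. For each choice, the two laws of the full data have divergence at most $t$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $e^{-t}/2$. Hence every rule has error at least $\delta\Delta/2$, with probability at least $e^{-t}/4$, under one of the two laws.

Finally, $\varepsilon_{\rm est}/\Delta\le4\delta_1+4\sqrt2\,\delta_2\le10\max\{\delta_1,\delta_2\}$. The larger choice therefore gives error at least $\varepsilon_{\rm est}/20\ge(\varepsilon_{\rm sel}+\varepsilon_{\rm est})/40$. ∎

### A.1.7 PROOF OF PROPOSITION 7

**Proof:** Put $\psi_i=\varphi(x_i)-\varphi(x_0)$. Then $D_i$ is the squared distance from $\psi_i$ to the span of the other $\psi_j$.

[1] *Linear kernel.* The vectors with $D_i>0$ are linearly independent, so there are at most $d$ of them. Also $D_i\le4$, which gives the upper bound. For the lower bound, take $x_0=0$ and $x_i=\mathbf e_i$ for $i\le\min(d,m)$.

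[2] *Gaussian kernel on $\mathbb R^d$.* Proposition 1 gives the upper bound. As the points move apart, their Gram matrix tends to the identity, so $\liminf D_i\ge1$ for every $i$.

[3] *Gaussian kernel on the cube.* By Proposition 1 it suffices to bound $\sum_iD_i$ by a constant. Order the points so that $D_1\ge D_2\ge\cdots$. We claim that, for every subspace $E$ of dimension at most $j/2$,

$$
D_j\le4\max_i\operatorname{dist}^2(\psi_i,E). \tag{9}
$$

Suppose $D_j>0$. For $i\le j$, let $y_i$ be the residual of $\psi_i$ against the span of the others, divided by $D_i$. Then $\langle y_i,\psi_l\rangle=\mathbf 1_{\{i=l\}}$ and $\|y_i\|^2\le1/D_j$. The matrix $(\langle y_i,\Pi_{E^\perp}\psi_l\rangle)_{i,l\le j}$ differs from the identity by a matrix of rank at most $j/2$, so its nuclear norm is at least $j/2$. By the Cauchy–Schwarz inequality for Frobenius norms, this nuclear norm is at most $jD_j^{-1/2}\max_l\operatorname{dist}(\psi_l,E)$. This proves (9).

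Use the features
$$\varphi(x)=e^{-\|x\|^2/(2\sigma^2)}\Big(\frac{x^\nu}{\sigma^{|\nu|}\sqrt{\nu!}}\Big)_{\nu\in\mathbb N_0^d}.$$
The coordinates with $|\nu|<q$ span a subspace of dimension at most $q^d$. The squared distance from $\varphi(x)$ to this subspace is a Poisson tail probability, which is at most $(d/\sigma^2)^q/q!$. By (9), $D_j\le16(d/\sigma^2)^q/q!$ for all $j\ge2q^d$. These bounds are summable in $j$.

[4] *Laplace kernel.* Let $r_i$ be the distance from $x_i$ to the nearest other design point. Then $D_i\le2(1-e^{-r_i})\le2r_i$. The open balls with centers $x_i$ and radii $r_i/2$ are disjoint and lie in a fixed bounded set, so $\sum_ir_i^d\lesssim_d1$. Hölder's inequality gives $\sum_ia_i^2D_i\lesssim_d\|a\|_{2d/(d-1)}^2$.

Conversely, choose $r_i\ge0$ with $\sum_ir_i^d=1$ and $\sum_ia_i^2r_i=\|a\|_{2d/(d-1)}^2$, and let $S=\{i:r_i>0\}$. Round each positive $r_i$ down to a power of two $\ell_i$. Dyadic cubes with sides $\ell_i$ have total volume at most one, so they can be packed into $[0,1]^d$ in decreasing order of size. Let $x_i$ be their centers, and let $x_0=0$.

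The reproducing kernel Hilbert space of the Laplace kernel on $\mathbb R^d$ is the Sobolev space $H^{(d+1)/2}$, with an equivalent norm (Wendland, 2004, Chapter 10). Rescaling a fixed smooth bump gives a function $f_i$ supported inside the $i$-th cube, with $f_i(x_i)=1$ and $\|f_i\|^2\lesssim_d1/\ell_i$. Since $f_i$ vanishes at all other design points, $D_i\ge\|f_i\|^{-2}\gtrsim_dr_i$. Summing against $a_i^2$ gives the lower bound. ∎
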